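# Extrapolated ADMM With Dual Deep Priors: A Counterexample and a Short Proof of the Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic MRI can be reconstructed without training data by generating the low-rank and sparse parts of the image series with two untrained networks. Sun et al. (arXiv:2605.18709) fit this model by an extrapolated ADMM, and their main theorem asserts that a Lyapunov sequence converges. In this work, we show that **this assertion is false as stated, so the theorem has no proof at full strength**. On a two-pixel problem that meets all their assumptions, with every subproblem solved exactly, the sequence alternates between two values. The original argument omits the increase caused by the dual update. We recover both conclusions of the theorem under one added hypothesis, square summability of the dual increments. The proof uses one inequality per step of the algorithm and needs less of the extrapolation parameters. For the inexact network updates allowed by the original assumptions, no slower monotone decay rate suffices. We also prove the accompanying statement on critical points directly, without any descent estimate.

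## 1 Introduction

Accelerated dynamic MRI recovers an image series from incomplete $k$-space data, and therefore needs a prior. The low-rank plus sparse (L+S) model separates a slowly changing background from localized motion [7]. The deep image prior (DIP) instead requires the image to be the output of an untrained network [10]. The alternating direction method of multipliers (ADMM) has been used to couple network constraints with explicit regularizers [2, 3].

Sun et al. [9] assign one DIP network to each L+S component and optimize by extrapolated ADMM (eADMM). Their main theorem [9, Theorem 3.8] states that (i) the cluster points of the iterates form a nonempty compact set, and (ii) a Lyapunov sequence $\Psi^k$ converges. A corollary states that cluster points are critical when the network outputs and dual variables have vanishing increments.

However, every dual update raises the augmented Lagrangian, and a descent argument must pay for this increase. Existing analyses use smoothness of one block [4, 11] or, more recently, prox-regularity and subtransversality [5]. Xu et al. [13, Theorem 2.1] assume that the dual increments are square summable. Without such conditions, nonconvex ADMM can fail to converge [4, Example 7], [12, Example 3], [5]. None of these conditions is imposed in [9].

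In this work, we determine which claims survive and give them short proofs. Our contributions are the following.

- **Counterexample to the Stated Theorem**: Part (ii) of [9, Theorem 3.8] and the descent lemma behind it [9, Lemma 3.4] fail for a residual ReLU network. This happens for every admissible choice of penalty and extrapolation parameters.

- **Short Proof of the Corrected Theorem**: We add the hypothesis of Xu et al. [13] and follow their summation argument. The simplification over [9] comes from treating extrapolation as an exact linear perturbation of each subproblem. This removes the six-term remainder, the four smoothness estimates and the two free Young parameters of the original proof.

- **Direct Proof of Criticality**: For the algorithm as printed in [9], the corollary holds without any of the three assumptions of the theorem. We pass to the limit in the optimality conditions, as in [4, 13], while allowing nonsmooth networks.

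- **Sharpness of the Added Hypothesis**: With inexact network updates, $\Psi^k$ can diverge under any monotone bound on the dual increments that is not square summable.

## 2 Preliminaries

### 2.1 The L+S model & its dual DIP parameterization

All spaces are finite-dimensional. Complex matrices carry the real Frobenius inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. Given data $Y$, a forward operator $A$ with operator norm $\|A\|$, and a sparsifying transform $W$, put

$$
f(V,U)=\tfrac12\|Y-A(V+U)\|^2,\qquad g(V)=\lambda_L\|V\|_*,\qquad h(U)=\lambda_S\|WU\|_1 ,
$$

where $\lambda_L,\lambda_S\ge0$. We group the variables in pairs:

$$
Z=(V,U),\qquad \theta=(\theta_L,\theta_S),\qquad G(\theta)=(L(\theta_L),S(\theta_S)),\qquad D=(D_L,D_S).
$$

Here $L$ and $S$ are the outputs of two networks with fixed inputs. As for the usual convolutional architectures, $G$ is locally Lipschitz in the weights. The problem in [9] is to minimize the convex function $F=f+g+h$ subject to $Z=G(\theta)$.

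For penalties $\rho_L,\rho_S>0$, let $\langle\cdot,\cdot\rangle_\rho$ be the inner product on pairs that weights the two components by $\rho_L$ and $\rho_S$. The augmented Lagrangian is

$$
\begin{aligned}
\mathcal L(Z,\theta;D)&=F(Z)+\langle D,Z-G(\theta)\rangle_\rho+\tfrac12\|Z-G(\theta)\|_\rho^2\\
&=F(Z)+\tfrac12\|Z-G(\theta)+D\|_\rho^2-\tfrac12\|D\|_\rho^2 .
\end{aligned}
\tag{1}
$$

### 2.2 Limiting subgradients

The following standard facts are needed only for the statement on critical points. All functions are locally Lipschitz, $\partial$ is the limiting subdifferential, and $\operatorname{lip}\varphi(x)$ is the infimum of the Lipschitz constants of $\varphi$ over neighborhoods of $x$.

- **(S1)** The graph of $\partial\varphi$ is closed, and $0\in\partial\varphi(x)$ at a minimizer [8, 8.7 and 10.1].
- **(S2)** For a sum of functions of separate variables, the subdifferential is the product of the individual ones [8, 10.5].
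- **(S3)** $\operatorname{dist}(0,\partial\varphi(x))\le\operatorname{dist}(0,\partial\psi(x))+\operatorname{lip}(\varphi-\psi)(x)$. This is the sum rule together with the bound of subgradients by $\operatorname{lip}$ [8, 10.9 and 9.13].
- **(S4)** If the maps $u,v$ both vanish at $x$, then $\operatorname{lip}\langle u,v\rangle(x)=0$. Indeed, the Lipschitz constant of $\langle u,v\rangle$ on the ball of radius $r$ about $x$ is $O(r)$.

## 3 Proposed analysis of eADMM

### 3.1 The algorithm & its Lyapunov function

Write $G^k=(L^k,S^k)=G(\theta^k)$. For any sequence, write $\Delta x^k=x^k-x^{k-1}$.

> **Algorithm 1** (eADMM [9]). Fix $\alpha,\beta\ge0$ and $(Z^0,\theta^0,D^0)$, and set $Z^{-1}=Z^0$. For $k=0,1,\dots$:
>
> 1. $V^{k+1}=\arg\min_V\ f(V,\,U^k+\beta\Delta U^k)+g(V)+\frac{\rho_L}{2}\|V-L^k+D_L^k\|^2$.
> 2. $U^{k+1}=\arg\min_U\ f(V^{k+1}+\alpha\Delta V^{k+1},\,U)+h(U)+\frac{\rho_S}{2}\|U-S^k+D_S^k\|^2$.
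> 3. Obtain $\theta^{k+1}$ by minimizing $\Phi^k(\theta)=\frac12\|G(\theta)-Z^{k+1}-D^k\|_\rho^2$.
> 4. $D^{k+1}=D^k+Z^{k+1}-G^{k+1}$.

The loss in Step 3 splits as $\Phi_L^k(\theta_L)+\Phi_S^k(\theta_S)$. We call a run *exact* if Step 3 always returns a global minimizer, as in the algorithm printed in [9]. The analysis there also admits inexact runs, through Assumption 2 below.

For $\delta_V,\delta_U>0$, the Lyapunov function is

$$
\Psi(Z,\theta,D,Z')=\mathcal L(Z,\theta;D)+\tfrac{\delta_V}{2}\|V-V'\|^2+\tfrac{\delta_U}{2}\|U-U'\|^2 .
$$

Set $\mathcal L^k=\mathcal L(Z^k,\theta^k;D^k)$ and $\Psi^k=\Psi(Z^k,\theta^k,D^k,Z^{k-1})$. A point $(Z,\theta,D)$ is *critical* if $0\in\partial\Psi(Z,\theta,D,Z)$.

### 3.2 Theoretical convergence analysis

All proofs are in Appendix A. We begin with the hypotheses of [9], numbered 3.1–3.3 there. Let $\tau_V,\tau_U>0$ be strong convexity moduli of the objectives in Steps 1 and 2; the values $\rho_L,\rho_S$ always qualify. Let $L_f\ge\|A\|^2$ be a Lipschitz constant of $\nabla f$.

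**Assumption 1.** The iterates $(Z^k,\theta^k,D^k)$ stay in a bounded set.

**Assumption 2.** For $i\in\{L,S\}$, we have $\Phi_i^k(\theta_i^{k+1})\le\Phi_i^k(\theta_i^k)+\varepsilon_k^i$, with $\varepsilon_k^i\ge0$ and $\sum_k\varepsilon_k^i<\infty$.

**Assumption 3.** We have $\delta_V<\tau_V-2c_1$ and $2c_3<\delta_U<\tau_U-2c_2$, where, for some $\eta_1,\eta_2>0$,

$$
c_1=L_f\Big(2\alpha^2+\frac{\alpha\eta_1+\beta\eta_2}{2}\Big),\qquad c_2=\frac{\alpha L_f}{2\eta_1},\qquad c_3=L_f\Big(2\beta^2+\frac{\beta}{2\eta_2}\Big).
$$

By the Cauchy–Schwarz inequality, Assumption 3 gives

$$
\tau_V\tau_U>L_f^2(\alpha\eta_1+\beta\eta_2)\Big(\frac{\alpha}{\eta_1}+\frac{\beta}{\eta_2}\Big)\ge\|A\|^4(\alpha+\beta)^2 .
$$

We use only this consequence, in the form

$$
\mu:=1-(\alpha+\beta)\kappa>0,\qquad\text{where }\ \kappa:=\frac{\|A\|^2}{\sqrt{\tau_V\tau_U}} .
\tag{2}
$$

Define

$$
p_k=\tfrac{\tau_V}{2}\|\Delta V^k\|^2,\qquad q_k=\tfrac{\tau_U}{2}\|\Delta U^k\|^2,\qquad E^k=\mathcal L^k+\beta\kappa\,q_k .
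$$

Adding a squared increment to the objective is the usual device for inertial methods [6, 9].

**Lemma 1.** *Under Assumption 2, for every $k\ge0$,*

$$
E^{k+1}-E^k\le-\mu\,(p_{k+1}+q_{k+1})+\gamma_k,\qquad \gamma_k:=\varepsilon_k^L+\varepsilon_k^S+\|\Delta D^{k+1}\|_\rho^2 .
$$

**Remark.** The last term of $\gamma_k$ is the one missing from [9, Appendix A]. That proof bounds $\mathcal L(Z^{k+1},\theta^{k+1};D^k)$ and then uses the same bound for $\mathcal L^{k+1}$, which is larger by exactly $\|\Delta D^{k+1}\|_\rho^2$. Section 4 shows that Assumptions 1–3 do not control this term. We therefore add the hypothesis of [13].

**Assumption 4** (not made in [9])**.** $\sum_k\|\Delta D^k\|_\rho^2<\infty$.

Since $\Phi^k(\theta^{k+1})=\frac12\|D^{k+1}\|_\rho^2$, Assumption 4 holds whenever the losses left by Step 3 are summable. In particular, it is automatic for exact runs with networks that can output every matrix.

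**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold, together with Assumption 3 or just (2). Then $\sum_k\|\Delta Z^k\|^2<\infty$, and:*

*(i) the cluster points of $(Z^k,\theta^k,D^k)$ form a nonempty compact set;*

*(ii) $\Psi^k$ has a finite limit.*

The statement on critical points is independent of Theorem 2 and uses none of Assumptions 1–4.

**Theorem 3.** *Suppose $\Delta G^k\to0$ and $\Delta D^k\to0$. Suppose also that the run is exact or, more generally, that*

$$
\operatorname{dist}\big(0,\partial\Phi^k(\theta^{k+1})\big)\to0 .
\tag{3}
$$

*Then every cluster point $(Z^*,\theta^*,D^*)$ is critical and satisfies $Z^*=G(\theta^*)$.*

**Remark.** For exact runs, this contains [9, Corollary 3.9.1]. For inexact runs, the proof in [9] uses a stronger form of (3) and attributes it to Assumption 2. Proposition 6 shows that Assumption 2 does not imply (3), and that (3) cannot be dropped.

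For many networks, the hypotheses of Theorem 3 can also replace Assumption 4. The next statement is a supplement. It relies on a nonsmooth Sard theorem [1], which is used nowhere else.

**Corollary 4.** *Suppose Assumption 1 and the hypotheses of Theorem 3 hold. If $G$ is semialgebraic, as for ReLU networks, then $\Psi^k$ converges.*

## 4 Counterexamples

### 4.1 Setup

Both examples have one frame, two pixels, $W=I$ and $Y=0$. The matrices are then vectors with two entries, and the nuclear norm is the Euclidean norm. The initialization of [9] builds $Z^0$ from $A^HY$ and starts the dual variables at zero, so $Z^0=D^0=0$.

### 4.2 Main result

Let both generators be the residual network with two $1\times1$ convolutions

$$
\mathcal H_{(a,w)}(z)=z+a\operatorname{ReLU}(wz),\qquad (a,w)\in\mathbb R^2,\qquad z=s\,(2,-3),\quad s>0 .
\tag{4}
$$

**Proposition 5.** *Fix any $A$, any $\lambda_L,\lambda_S,\rho_L,\rho_S>0$, any $\alpha,\beta\ge0$, and any initial weights. For all sufficiently small $s$, there is an exact run with generators (4) that satisfies Assumptions 1 and 2 and has*

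$$
\Psi^k=\frac{(\rho_L+\rho_S)s^2}{2}\cdot
\begin{cases}31,&k\ge2\text{ even},\\ 21,&k\ge3\text{ odd}.\end{cases}
$$

Assumption 3 restricts only the parameters, and it can be met for any $\alpha,\beta$ by taking large penalties. Hence [9, Theorem 3.8(ii)] is false. So is [9, Lemma 3.4], which would make the increases of $\Psi^k$ summable. The cycle does not depend on tie-breaking, because the optimal network outputs are unique at every step.

### 4.3 Impact of the decay of the dual increments

Under Assumption 2 alone, it is not enough for the dual increments to tend to zero. Take $A=(1\ \ 0)$, $\lambda_L=\lambda_S=\rho_L=\rho_S=1$, and the linear generators $L(\theta_L)=\theta_L$, $S(\theta_S)=\theta_S$ on $\mathbb R^2$. Choose the remaining parameters to satisfy Assumption 3, which is possible for all small $\alpha,\beta$.

**Proposition 6.** *Let $\sigma_k$ be a nonincreasing sequence with $\sigma_k\to0$ and $\sum_k\sigma_k^2=\infty$. There is an inexact run satisfying Assumptions 1–3, with $\Delta G^k\to0$ and $\|\Delta D^k\|\le\sigma_k$ for $k\ge2$, for which $\Psi^k$ diverges and no cluster point is critical.*

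In particular, the exponent $2$ in Assumption 4 cannot be raised in Theorem 2.

## 5 Conclusion

The Lyapunov sequence of eADMM with two deep priors need not converge under the assumptions of [9]. It does converge when the dual increments are square summable, and the proof then reduces to adding four one-step estimates. Criticality of cluster points follows separately from the optimality conditions. Appendix B describes what these results leave open.

---

# Appendix

## A Proofs

### A.1 The corrected convergence theorem

**Proof of Lemma 1.** For all $i,j$,

$$
|\langle A\Delta V^i,A\Delta U^j\rangle|\le2\kappa\sqrt{p_iq_j}\le\kappa(p_i+q_j).
\tag{5}
$$

Because $f$ is quadratic, the objectives of Steps 1 and 2 equal, up to additive constants,

$$
\mathcal L(V,U^k,\theta^k;D^k)+\beta\langle AV,A\Delta U^k\rangle
\quad\text{and}\quad
\mathcal L(V^{k+1},U,\theta^k;D^k)+\alpha\langle A\Delta V^{k+1},AU\rangle .
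$$

A $\tau$-strongly convex function exceeds its minimum by at least $\tau/2$ times the squared distance to its minimizer. Applying this at $V^k$ and at $U^k$, and then using (5), gives the first two lines below. The third is Assumption 2, and the fourth follows from (1) and Step 4.

$$
\begin{aligned}
\mathcal L(V^{k+1},U^k,\theta^k;D^k)-\mathcal L^k&\le-p_{k+1}+\beta\kappa\,(p_{k+1}+q_k),\\
\mathcal L(Z^{k+1},\theta^k;D^k)-\mathcal L(V^{k+1},U^k,\theta^k;D^k)&\le-q_{k+1}+\alpha\kappa\,(p_{k+1}+q_{k+1}),\\
\mathcal L(Z^{k+1},\theta^{k+1};D^k)-\mathcal L(Z^{k+1},\theta^k;D^k)&\le\varepsilon_k^L+\varepsilon_k^S,\\
\mathcal L^{k+1}-\mathcal L(Z^{k+1},\theta^{k+1};D^k)&=\|\Delta D^{k+1}\|_\rho^2 .
\end{aligned}
$$

Sum the four lines and add $\beta\kappa(q_{k+1}-q_k)$ to both sides. ∎

**Proof of Theorem 2.** Part (i) holds for any bounded sequence in finite dimensions.

By Assumptions 2 and 4, $\sum_k\gamma_k<\infty$. Since $F\ge0$, (1) gives $E^k\ge-\frac12\|D^k\|_\rho^2$, which is bounded below by Assumption 1. By Lemma 1, the sequence $E^k+\sum_{j\ge k}\gamma_j$ drops by at least $\mu(p_{k+1}+q_{k+1})$ at step $k$. It therefore converges, and $\sum_k(p_k+q_k)<\infty$. Hence $E^k$ converges and $\sum_k\|\Delta Z^k\|^2<\infty$. Finally, $\Psi^k-E^k=O(\|\Delta Z^k\|^2)\to0$, which proves (ii). ∎

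### A.2 Critical points

**Proof of Theorem 3.** Exact runs satisfy (3) by (S1). Step 4 gives $Z^k-G^k=\Delta D^k\to0$, so $\Delta Z^k\to0$ as well. Take limits along a subsequence on which $(Z^k,\theta^k,D^k)\to(Z^*,\theta^*,D^*)$. Then $Z^*=G(\theta^*)$, and both $Z^{k+1}$ and $G^k$ tend to $Z^*$.

First, by (S1), the optimality conditions of Steps 1 and 2 become in the limit

$$
0\in\nabla_Vf(Z^*)+\partial g(V^*)+\rho_LD_L^*,\qquad
0\in\nabla_Uf(Z^*)+\partial h(U^*)+\rho_SD_S^* .
$$

Thus $Z^*$ minimizes the convex function $F+\langle D^*,\cdot\rangle_\rho$.

Second, let $\varphi(\theta)=-\langle D^*,G(\theta)\rangle_\rho$. Since $Z^k+D^{k-1}=G^k+D^k$,

$$
\Phi^{k-1}(\theta)-\varphi(\theta)=\tfrac12\|G(\theta)-G^k\|_\rho^2+\langle D^*-D^k,G(\theta)\rangle_\rho+\text{const}.
$$

By (S4) and the Lipschitz continuity of $G$ near $\theta^*$, we get $\operatorname{lip}(\Phi^{k-1}-\varphi)(\theta^k)=O(\|D^k-D^*\|)$. Now (S3) and (3) give $\operatorname{dist}(0,\partial\varphi(\theta^k))\to0$, so $0\in\partial\varphi(\theta^*)$ by (S1).

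Finally, write $\Psi=\big[F(Z)+\langle D^*,Z\rangle_\rho+\varphi(\theta)\big]+Q$, where

$$
Q=\langle D-D^*,Z-G(\theta)\rangle_\rho+\tfrac12\|Z-G(\theta)\|_\rho^2+\tfrac{\delta_V}{2}\|V-V'\|^2+\tfrac{\delta_U}{2}\|U-U'\|^2 .
$$

At $(Z^*,\theta^*,D^*,Z^*)$, the bracket has $0$ as a subgradient by (S2), and $\operatorname{lip}Q=0$ by (S4). By (S3), $0\in\partial\Psi$ at this point. ∎

**Proof of Corollary 4.** A locally Lipschitz semialgebraic function takes finitely many values on any bounded set of its Clarke critical points [1], and these include its limiting critical points. This applies to $\Psi$. By Assumption 1 and Theorem 3, the sequence $\Psi^k$ is therefore bounded and has finitely many cluster values.

By (1), $\Psi^k-F(Z^k)\to0$. Since $\Delta Z^k\to0$ and $F$ is Lipschitz on bounded sets, $\Delta\Psi^k\to0$. The cluster values of a bounded real sequence with vanishing increments form an interval, which here must be a single point. ∎

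### A.3 The counterexamples

**Proof of Proposition 5.** The term $a\operatorname{ReLU}(wz)$ changes only the first entry of $z$ when $w>0$, and only the second when $w<0$. The range of (4) is thus a union of two lines,

$$
M=\{x\in\mathbb R^2:x_1=2s\}\cup\{x\in\mathbb R^2:x_2=-3s\}.
$$

Let $r=\min(\lambda_L/\rho_L,\lambda_S/\rho_S)$. The initial outputs are proportional to $s$, so we can take $s$ small enough that $7s$, $\|L^0\|$ and $\|S^0\|$ are all less than $r$.

Suppose that $Z^k=Z^{k-1}=0$ and

$$
\|L^k-D_L^k\|<r,\qquad\|S^k-D_S^k\|<r .
\tag{6}
$$

This is true for $k=0$. The subdifferentials of $\|\cdot\|_*$ and $\|\cdot\|_1$ at zero contain the Euclidean unit ball, so Steps 1 and 2 return $Z^{k+1}=0$. Steps 3 and 4 then read

$$
L^{k+1}=\text{the point of }M\text{ nearest to }D_L^k,\qquad D_L^{k+1}=D_L^k-L^{k+1},
$$

and the same recursion governs $(S^k,D_S^k)$. In units of $s$, it gives:

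| $k$ | $D_L^{k-1}$ | distances to the two lines | $L^k$ | $D_L^k$ | $\lVert L^k-D_L^k\rVert^2$ | $\lVert D_L^k\rVert^2$ |
|---|---|---|---|---|---|---|
| 1 | $(0,0)$ | $2,\ 3$ | $(2,0)$ | $(-2,0)$ | 16 | 4 |
| 2 | $(-2,0)$ | $4,\ 3$ | $(-2,-3)$ | $(0,3)$ | 40 | 9 |
| 3 | $(0,3)$ | $2,\ 6$ | $(2,3)$ | $(-2,0)$ | 25 | 4 |

Every row satisfies (6), because $40<7^2$. Since $D_L^3=D_L^1$, induction shows that $Z^k=0$ for all $k$ and that rows 2 and 3 alternate forever.

The three outputs are produced by $(a,w)=(1,-1)$, $(-2,1)$ and $(2,-1)$. With these weights the run is bounded, which is Assumption 1. Exact minimization gives Assumption 2 with zero errors. Finally, $F(0)=0$, so (1) yields, for $k\ge1$,

$$
\Psi^k=\tfrac12(\rho_L+\rho_S)\big(\|L^k-D_L^k\|^2-\|D_L^k\|^2\big).
$$

The last factor is $(40-9)s^2$ for even $k\ge2$ and $(25-4)s^2$ for odd $k\ge3$. ∎

**Proof of Proposition 6.** We make the first pixel oscillate, which creates slack in Assumption 2, and we spend that slack on moving the second pixel.

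Put $s_k=\frac14\min(\sigma_{k+2},1)$ for $k\ge0$. Let $d_{-1}=d_0=0$ and $d_k=(-1)^ks_k$ for $k\ge1$. Let $m_{-1}=2$ and $m_0=1$. Since $\sum_ks_k^2=\infty$, we can continue $m_k$ inside $[1,2]$ so that it visits both endpoints infinitely often and $|m_{k+1}-m_k|\le s_k^2$ for $k\ge0$. Choose the weights so that

$$
L^k=0,\qquad S^k=(d_{k-1}-d_k,\ m_k).
$$

We claim that, for all $k\ge0$,

$$
V^{k+1}=D_L^k=0,\qquad D_S^k=(d_k,\ m_{k-1}-m_k-1),\qquad U^{k+1}=(0,\ 2m_k-m_{k-1}).
\tag{7}
$$

The formulas for $D^0$ give zero, as required. Assume the formulas for $D^k$ and for all earlier iterates. Then $AU^k=AU^{k-1}=0$, so Step 1 returns $V^{k+1}=0$. Step 2 separates over the two pixels, and

$$
S^k-D_S^k=(d_{k-1}-2d_k,\ 2m_k-m_{k-1}+1).
$$

The first entry has modulus at most $\frac34$, and the second is at least $1$. Soft thresholding at level $1$ therefore gives the stated $U^{k+1}$. Step 4 gives the stated $D^{k+1}$, which proves (7).

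The run is bounded, and the update of $\theta_L$ is exact. For $k\ge1$, we have $d_{k-1}d_k\le0$, so

$$
2\Phi_S^k(\theta_S^{k+1})=\|D_S^{k+1}\|^2\le s_k^2+(1+s_k^2)^2\le4s_k^2+1\le(d_{k-1}-2d_k)^2+1=2\Phi_S^k(\theta_S^k).
$$

Thus Assumption 2 holds with all errors zero except possibly $\varepsilon_0^S$. Clearly $\Delta G^k\to0$, and for $k\ge2$,

$$
\|\Delta D^k\|\le s_k+s_{k-1}+s_{k-1}^2+s_{k-2}^2\le4s_{k-2}\le\sigma_k .
$$

By (1) and (7), $\Psi^k=F(Z^k)+o(1)=m_k+o(1)$, which diverges. At every cluster point, $U^*=\theta_S^*$ and $D_S^*=(0,-1)$. As $\Psi$ is the sum of $F(Z)$ and a smooth function, every subgradient there has $\theta_S$-component $-D_S^*\ne0$. Hence no cluster point is critical. ∎

## B Limitations

Theorem 2 has one more hypothesis than [9, Theorem 3.8], and Proposition 5 shows that some addition is unavoidable. Like Assumption 1, the added hypothesis concerns the trajectory. We do not verify it for U-Nets trained by a fixed number of Adam steps. Its sharpness is claimed only for runs governed by Assumption 2, since Corollary 4 shows that more accurate network updates can make it unnecessary. The counterexamples use very small networks. They refute the general theorem but have no bearing on the reconstruction quality reported in [9].
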